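# Noisy Optimization near a Reference Function: There Are Only Finitely Many Local Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an $\alpha$-Hölder function on $[0,1]^d$ from $n$ noisy evaluations, when the function lies within uniform distance $r$ of a reference function $f_0$. Wang, Balakrishnan and Singh let $r$ shrink with the error and found a continuum of rates, governed by the volume of the level sets of $f_0$. We ask what happens when $r$ is small but fixed, and answer for every $f_0$ and every $\alpha$, once the Hölder constant is large enough. Apart from two explicit nondegenerate cases, the minimax error is of exact order $n^{-\alpha/(2\alpha+m)}$ for an *integer* $m\le d$. This integer is the largest dimension of a manifold of minimizers that arbitrarily small perturbations of $f_0$ can create. One algorithm, given only $\alpha$, attains all the rates without logarithmic loss. Level set growth does not determine $m$: for large $\alpha$, the convex functions $x^4+y^4$ and $(x^2+y^2)^2$ have different rates. We also treat arbitrary radii. The main tool is a flattening theorem, which converts any family of approximate minimizers into an equally large set of exact minimizers of integer dimension.

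## 1 Introduction

An unknown function $f$ on $\mathcal X=[0,1]^d$ is queried at sequentially chosen points $x_1,\dots,x_n$, with responses
$$y_t=f(x_t)+w_t,\qquad w_t\overset{i.i.d.}{\sim}\mathcal N(0,1).$$
The goal is a point $\hat x_n$ with small error $\mathfrak L(\hat x_n;f)=f(\hat x_n)-f^*$, where $f^*=\min f$.

Wang, Balakrishnan and Singh [20] analyzed this problem locally, over $\alpha$-Hölder functions with $\|f-f_0\|_\infty\le r$. Suppose the level set $\{f_0\le f_0^*+\epsilon\}$ is regular and has volume of order $\epsilon^\beta$. They obtained the rate $n^{-\alpha/(2\alpha+d-\alpha\beta)}$ up to logarithms, and showed that every $\beta\in[0,d/\alpha]$ occurs. Their radius $r$ has the order of the rate itself.

If $f_0$ is a simulator or a previous fit, however, its accuracy does not improve as new queries are made. Classical local minimax theory [7] likewise lets $n\to\infty$ before shrinking the neighborhood. So we ask: *which rates are possible over a small fixed neighborhood, and what feature of $f_0$ selects among them?*

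A finite answer is not to be expected at first sight. Every nonempty closed subset of $\mathcal X$ is the set of minimizers of a smooth function, so a neighborhood may contain functions whose minimizers have fractional dimension. Our contributions are as follows.

1. **A complete classification (Theorem 1).** The local minimax error is zero, of order $n^{-(\alpha-1)/\alpha}$, or of order $n^{-\alpha/(2\alpha+m)}$ with $m\in\{0,\dots,d\}$. No assumption is made on level sets, minimizers may lie on the boundary, and there are no logarithmic gaps.

2. **The dependence on the radius (Theorem 2).** Up to a constant dilation of the neighborhood and an additive $O(\varepsilon^{-2})$, accuracy $\varepsilon$ costs $\varepsilon^{-2}\sum_{\ell=0}^dV_\ell\,\varepsilon^{-\ell/\alpha}$ queries. Here $V_\ell$ is the largest $\ell$-dimensional content of a set of exact minimizers in the neighborhood. In the examples of [20], $\beta$ enters only through these coefficients.

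3. **A flattening theorem (Theorem 3).** This deterministic result explains why fractional dimensions are never the worst case.

4. **Computation of $m$ (Propositions 1–3).** For interior minimizers and $2<\alpha\le4$, $m$ is the corank of the Hessian. For larger $\alpha$ it depends on finer features of the singularity. Near $\sum_ix_i^4$, for instance, the rate $n^{-1/2}$ requires smoothness exponential in $d$, and such smoothness suffices.

### 1.1 Related Work

The closest work is [20]. Its localization was reused for cumulative regret in [23]. Other instance-dependent analyses use packing numbers of near-optimal sets [4, 9, 18], or a hardest alternative in convex problems [24]. These describe the difficulty of one function at a given accuracy. To our knowledge, the rates over fixed neighborhoods have not been classified.

The rate $n^{-(\alpha-1)/\alpha}$ for strongly convex functions is due to Polyak and Tsybakov [17]; see [1] for refinements. The second-order condition under which we obtain it is familiar from tilt stability [16]. For the whole Hölder ball, Paquier et al. [15] state the rate $(\log n/n)^{\alpha/(2\alpha+d)}$ in expectation, including a lower bound for sequential designs. We do not use that lower bound. Lemma 2 below, with $K_j=2^{jd}$, shows that no logarithm is present at fixed confidence. Pointwise and locally uniform rates are also known to differ in finite mixture models [8].

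Our algorithm combines known devices. It retains a prescribed number of cells at each depth and validates candidates as in [2], and it uses median elimination [5].

The new work is geometric. It follows Yomdin's method of studying smooth functions through the semialgebraic geometry of their Taylor polynomials [21, 22]. The polynomial in Theorem 2 resembles Vitushkin's bound on covering numbers [22]. That bound counts connected components of sections, and these counts are unbounded for our sets. Passing from boundedly many bad scales to a large piece of a Lipschitz graph is an idea from quantitative rectifiability [14].

## 2 Background and Notation

We write $|x|$ for the maximum norm, $B(x,\rho)$ for its closed ball, and $\#Z$ for cardinality. A set is *$h$-separated* if distinct points are at distance at least $h$. An *$\ell$-manifold* is a nonempty $C^\infty$ submanifold of $\mathbb R^d$ of dimension $\ell$, however small. The Hausdorff content at scale $s$ is
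$$\mathcal H^\ell_s(A)=\inf\Big\{\sum_i(\operatorname{diam}U_i)^\ell:\ A\subseteq\bigcup_iU_i,\ \operatorname{diam}U_i\le s\Big\},\qquad 0^0=1.$$
Level sets are denoted $L_f(\epsilon)=\{x\in\mathcal X:f(x)\le f^*+\epsilon\}$.

### 2.1 Hölder Functions

Fix $\alpha>0$ and let $k=\lceil\alpha\rceil-1$. Let $[f]_\alpha$ be the largest $(\alpha-k)$-Hölder constant of a partial derivative of order $k$. Let $\|f\|_\alpha$ be $[f]_\alpha$ plus the largest sup norm of a partial derivative of order at most $k$. The Taylor polynomial $P_x$ of degree $k$ at $x$ satisfies
$$|\partial^\nu(f-P_x)(y)|\le C[f]_\alpha|y-x|^{\alpha-j}\quad\text{for every derivative }\partial^\nu\text{ of order }j\le k.\tag{1}$$

Write $g_i\rightsquigarrow f_0$ if $\|g_i-f_0\|_\infty\to0$ and $\sup_i\|g_i\|_\alpha<\infty$. In that case $g_i\to f_0$ in $C^k$ by the Arzelà–Ascoli theorem, and minimizers of $g_i$ accumulate only at minimizers of $f_0$.

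We fix a smooth bump $0\le\zeta\le1$ supported in $\{|x|<1/2\}$, with $\zeta(0)=1$ and $\nabla^2\zeta(0)=-\mathrm{Id}$.

### 2.2 Local Minimax Rates

For $M\ge\max(1,\|f_0\|_\alpha)$ and $0<r\le M$, put
$$\mathcal F(r,M)=\{f:\|f\|_\alpha\le M,\ \|f-f_0\|_\infty\le r\},\qquad s=(r/M)^{1/\alpha}.$$
A possibly randomized algorithm is *$\varepsilon$-accurate* on a class if $\Pr_f[\mathfrak L(\hat x_n;f)>\varepsilon]\le1/4$ for every $f$ in the class. Let $R_n(r,M)$ be the infimal accuracy attainable on $\mathcal F(r,M)$ with at most $n$ queries. Let $n^*(\varepsilon;r,M)$ be the least number of queries that permits accuracy $\varepsilon$. In both definitions the algorithm may know $f_0$, $r$ and $M$.

## 3 Main Results

### 3.1 Definitions

Our only assumption on the reference function is $\|f_0\|_\alpha<\infty$.

**Definition 1.** The *valley dimension* $m=m_\alpha(f_0)$ is the largest $\ell$ for which there is a sequence $g_i\rightsquigarrow f_0$ such that every set $\operatorname{argmin}g_i$ contains an $\ell$-manifold.

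**Definition 2.** Suppose that $\alpha>1$ and that $f_0$ has a unique minimizer $x^*$. Let $I=\{i:\partial_if_0(x^*)=0\}$.

- We call $f_0$ *pinned* if $I=\emptyset$. Then $x^*$ is a vertex of $\mathcal X$.
- We call $f_0$ *regular* if $\alpha>2$, $I\neq\emptyset$, and the $I\times I$ block of $\nabla^2f_0(x^*)$ is positive definite.

In every other case, including $\alpha\le1$ and non-unique minimizers, $f_0$ is *degenerate*.

### 3.2 Upper and Lower Bounds

**Theorem 1.** *For every $\alpha>0$ and every $f_0$ there is $M_0$ with the following property. For each $M\ge M_0$ there is $r_0>0$ such that, for each fixed $r\in(0,r_0]$ and all large $n$,*
$$R_n(r,M)\asymp\begin{cases}0&\text{if $f_0$ is pinned},\\ n^{-(\alpha-1)/\alpha}&\text{if $f_0$ is regular},\\ n^{-\alpha/(2\alpha+m)}&\text{if $f_0$ is degenerate}.\end{cases}$$
*The implied constants do not depend on $n$. The algorithm of Section 4.3, which is given only $\alpha$, $d$ and $n$, attains all three rates.*

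**Remark 1.** For degenerate $f_0$, independent uniform queries cannot beat $n^{-\alpha/(2\alpha+d)}$ (Section 5.3). They attain this rate up to a logarithm by sup-norm regression [20]. Thus active queries gain a power of $n$ exactly when $m<d$.

To treat arbitrary radii, define
$$V_\ell(r,M)=\sup_{g\in\mathcal F(r,M)}\mathcal H_s^\ell(\operatorname{argmin}g),\qquad \Pi_{r,M}(h)=\sum_{\ell=0}^dV_\ell(r,M)\,h^{-\ell}.$$

**Theorem 2.** *There are $\Lambda=\Lambda(d,\alpha)$ and constants $c,C>0$ depending only on $d,\alpha,M$ such that, for all $f_0$, all $r$ and all $0<\varepsilon\le cr$,*
$$n^*(\varepsilon;r,M)\le C\varepsilon^{-2}\,\Pi_{\Lambda r,\Lambda M}(\varepsilon^{1/\alpha}),\qquad n^*(\varepsilon;2r,2M)\ge\varepsilon^{-2}\big(c\,\Pi_{r,M}(\varepsilon^{1/\alpha})-1\big).$$

The algorithm behind this upper bound does use $f_0$, $r$ and $M$.

**Example 1.** Let $f_0=\sum_ix_i^p$ with $p>\alpha$. This is the family used in [20] to realize $\beta=d/p$. For large $M$, uniformly in $r\le1$ and $\varepsilon\le cr$,
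$$n^*(\varepsilon;r,M)\asymp r^\beta\,\varepsilon^{-2-d/\alpha}.$$
Setting $r\asymp\varepsilon$ gives the rate $n^{-\alpha/(2\alpha+d-\alpha\beta)}$ of [20]. At a fixed radius, $\beta$ affects only the constant.

The difficulty of optimizing $f$ comes from its *approximate* minimizers, whereas $m$ and $V_\ell$ refer to *exact* minimizers and integer dimensions. The next theorem connects the two.

**Theorem 3 (flattening).** *There is $C=C(d,\alpha)$ with the following property. Let $[f]_\alpha\le M$, let $0<h\le s\le1$, and let $Z\subseteq L_f(Mh^\alpha)$ be nonempty and $h$-separated. Then there are an integer $\ell\in\{0,\dots,d\}$ and a function $g$ such that*
$$\|g-f\|_\alpha\le CM,\qquad\|g-f\|_\infty\le CMs^\alpha,\qquad\mathcal H_s^\ell(\operatorname{argmin}g)\ge C^{-1}h^\ell\,\#Z,$$
*and $\operatorname{argmin}g$ contains an $\ell$-manifold.*

### 3.3 The Valley Dimension

The following propositions, and Example 1, are proved in Appendix B.

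**Proposition 1.** *Suppose all minimizers of $f_0$ are interior. If $\alpha\le2$, then $m=d$. If $\alpha>2$, then*
$$m\le\max_{x\in\operatorname{argmin}f_0}\dim\ker\nabla^2f_0(x),$$
*with equality when $\alpha\le4$.*

**Proposition 2.** *Let $\alpha>1$. Suppose $f_0$ has a unique minimizer, which is interior, and is $C^\infty$ near it. Let $\mu=\dim\mathbb R[[x]]/(\partial_1f_0,\dots,\partial_df_0)$ be the Milnor number there. Then $\binom{k-1+m}{m}\le\mu$. In particular, $m=0$ if $\alpha>\mu+1$.*

Now use coordinates centered at the midpoint of $\mathcal X$, and consider the convex quartics
$$q_j(x)=(x_1^2+\dots+x_{j+1}^2)^2+\sum_{i>j+1}x_i^4,\qquad j=0,\dots,d-1.$$
All of them lie between $\|x\|_2^4/d$ and $\|x\|_2^4$, so their level sets agree up to a constant dilation.

**Proposition 3.** *(i) If $\alpha>3^d+1$, then $m_\alpha(q_j)=j$ for every $j$. (ii) For every $\alpha\ge2$, we have $m_\alpha(q_0)\ge\big\lfloor d/\lfloor\log_2\alpha\rfloor\big\rfloor$.*

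For $d=2$ and $\alpha>10$, the rate is therefore $n^{-1/2}$ near $x^4+y^4$ and $n^{-\alpha/(2\alpha+1)}$ near $(x^2+y^2)^2$. In dimension $d$, the rate near $\sum_ix_i^4$ is $n^{-1/2}$ if $\alpha>3^d+1$, and is polynomially slower if $\alpha<2^{d+1}$.

## 4 The Algorithm

We count queries only and ignore the cost of minimizing polynomials. Ties are broken lexicographically.

### 4.1 Local Polynomial Fits

To *fit* a cube $Q\subseteq\mathcal X$ of side $h$ at confidence $\delta$, take the regular grid of $(k+1)^d$ points in $Q$. Query each point $\lceil2h^{-2\alpha}\log(2(k+1)^d/\delta)\rceil$ times. Let $\hat f_Q$ be the polynomial of degree at most $k$ in each variable that interpolates the averages.

**Lemma 1.** *There is $b=b(d,\alpha)\ge1$ such that, if $\|f\|_\alpha\le M$ and $M\ge1$, then with probability at least $1-\delta$,*
$$\sup_Q|\hat f_Q-f|\le bMh^\alpha.\tag{2}$$
*If $\alpha>1$, then on the same event $\hat f_Q-f$ is $bMh^{\alpha-1}$-Lipschitz on $Q$.*

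*Proof.* With probability at least $1-\delta$, every noise average is at most $h^\alpha$ in absolute value. Fix $x\in Q$. Interpolation reproduces $P_x$, so by (1) the polynomial $\hat f_Q-P_x$ interpolates values of size $O(Mh^\alpha)$. Rescale $Q$ to the unit cube, use equivalence of norms on polynomials, and apply (1) again. ∎

### 4.2 Search with Prescribed Widths

A cube of *level $j$* is a closed dyadic subcube of $\mathcal X$ of side $2^{-j}$.

> **Algorithm 1.** The parameters are levels $j_0\le J$, integers $1\le K_{j_0}\le\dots\le K_J$, and a nonempty family $\mathcal C_{j_0}$ of at most $K_{j_0}$ cubes of level $j_0$.
>
> 1. For $j=j_0,\dots,J$, fit every $Q\in\mathcal C_j$ at confidence $\delta_j=2^{j-J-d-9}$ and give it the score $\min_Q\hat f_Q$. Retain the $2K_j$ cubes of lowest score, or all cubes if there are fewer. Let $\mathcal C_{j+1}$ consist of their children.
> 2. In each cube retained at level $J$, take a minimizer of $\hat f_Q$. Run median elimination (Lemma 9) on these points with accuracy $2^{-J\alpha}$, and return its output.

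**Lemma 2.** *Algorithm 1 makes at most $C_1K_J2^{2J\alpha}$ queries, where $C_1=C_1(d,\alpha)$. Suppose that $\|f\|_\alpha\le M$ with $M\ge1$, that some cube of $\mathcal C_{j_0}$ contains a minimizer, and that for $j_0\le j\le J$*
$$\text{at most $K_j$ cubes of level $j$ meet }L_f(2bM2^{-j\alpha}).\tag{3}$$
*Then the error is at most $3bM2^{-J\alpha}$ with probability at least $31/32$.*

### 4.3 Adaptation and Polishing

Enumerate $\{0,\dots,d\}\times\{1,2,\dots\}$ as $(\ell_i,A_i)_{i\ge1}$, and put $n_i=\lfloor2^{-i-2}n\rfloor$.

1. For each $i$ with $C_1A_i\le n_i$, run Algorithm 1 with $j_0=0$, $\mathcal C_0=\{\mathcal X\}$ and $K_j=A_i2^{j\ell_i}$. Use the largest $J$ with $C_1K_J2^{2J\alpha}\le n_i$. Call the output $z_i$.
2. Average $n_i$ fresh responses at $z_i$ to obtain $\bar y_i$. Let $z$ be the $z_i$ that minimizes $\bar y_i+4\sqrt{i/n_i}$.
3. Let $h=C_2n^{-1/(2\alpha)}$. At confidence $1/32$, fit a cube $Q\subseteq\mathcal X$ of side $h$ that contains $B(z,h/2)\cap\mathcal X$. Output a minimizer $\hat x_n$ of $\hat f_Q$ on $Q$.

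The first two steps use at most $n/2$ queries. We choose $C_2=C_2(d,\alpha)$ so that, for large $n$, the third does too.

## 5 Proofs of Main Theorems

### 5.1 Proof of Lemma 2

We have $\#\mathcal C_j\le2^{d+1}K_j$. Step 1 therefore costs at most
$$C\sum_{j\le J}K_j2^{2j\alpha}(J-j+1)\le C'K_J2^{2J\alpha}$$
queries, and Step 2 costs the same order.

Fix nested cubes $Q_j^*$ containing a minimizer, with $Q^*_{j_0}\in\mathcal C_{j_0}$. Condition on the past, and suppose $Q_j^*\in\mathcal C_j$. Call a fit *good* if (2) holds. A good fit gives $Q_j^*$ a score at most $f^*+bM2^{-j\alpha}$. It gives a strictly larger score to any cube that misses the level set in (3). Hence $Q_j^*$ is retained unless its own fit is bad or more than $K_j$ fits are bad. By Markov's inequality this has probability at most $(1+2^{d+1})\delta_j$. These bounds sum to at most $1/64$.

Outside these events, the point taken from $Q_J^*$ has error at most $2bM2^{-J\alpha}$. Median elimination adds at most $2^{-J\alpha}$, except with probability $1/64$. ∎

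### 5.2 Proof of Theorem 3

We project $Z$ to spaces of decreasing dimension. At each stage there are two possibilities. Either the near-optimal set fills a ball at many locations, and we flatten $f$ there, or one more direction can be discarded at the cost of a constant fraction of $Z$.

We need two lemmas, proved at the end of this subsection. The first provides the dichotomy.

**Lemma 3.** *Let $\ell\ge1$, let $A\subseteq\mathbb R^N\times\mathbb R^2\times\mathbb R^\ell$ be semialgebraic, and put $A_{\theta,t}=\{w:(\theta,t,t^\alpha,w)\in A\}$. There are a finite set $E\subset[1,2]^\ell$ and constants $\eta\in(0,1]$ and $K_*$, depending only on $A$ and $\alpha$, with the following property. For each $\theta$ there are $e\in E$ and $\mathcal J\subset\mathbb Z$ with $\#\mathcal J\le K_*$ such that, whenever $t>0$ and $\lfloor\log_2t\rfloor\notin\mathcal J$, each of the balls $B(\pm e,\eta)$ is either contained in $A_{\theta,t}$ or disjoint from it.*

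The second lemma flattens $f$ at one location.

**Lemma 4.** *Given $L,a\ge1$ and $\eta>0$, there is $C=C(L,a,\eta,d,\alpha)$ with the following property. Let $[f]_\alpha\le a$, $x\in\mathcal X$ and $0<t\le L$. Let $0\le\ell\le d$, and let $\pi:\mathbb R^d\to\mathbb R^\ell$ be linear with norm at most $L$. Suppose that*
$$\{\pi u:\ |u|\le L,\ x+tu\in L_f(at^\alpha)\}\quad\text{contains a ball of radius }\eta.$$
*Then there are a function $\Delta$ supported in $B(x,3Lt)$ and a set $W\subseteq B(x,2Lt)\cap\mathcal X$ such that:*

1. *$\|\Delta\|_\alpha\le C$ and $\|\Delta\|_\infty\le Ct^\alpha$;*
2. *$f+\Delta\ge f^*$ on $\mathcal X$, with equality on $W$;*
3. *$W$ contains an $\ell$-manifold, and $\pi(W)$ contains a cube of side $t/C$.*

For $\ell=0$, the one-point space $\mathbb R^0$ counts as a ball and as a cube.

*Proof of Theorem 3.* Replacing $f$ by $(f-f^*)/M$, we may assume $M=1$ and $f^*=0$.

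An *$\ell$-chart with constant $L\ge1$* consists of a set $Y\subseteq Z$ with $\#Y\ge\#Z/L$ and a linear map $\pi:\mathbb R^d\to\mathbb R^\ell$ of norm at most $L$, such that
$$|x-y|\le L|\pi(x-y)|\qquad\text{for all }x,y\in Y\text{ with }|x-y|\le s.\tag{4}$$
The pair $(Z,\mathrm{Id})$ is a $d$-chart with constant $1$. We show that an $\ell$-chart yields either the conclusion of the theorem or an $(\ell-1)$-chart, with constants depending only on $L,d,\alpha$. For $\ell=0$ it always yields the conclusion. There are at most $d$ reductions, so this proves the theorem.

Fix an $\ell$-chart. Let $a=(1+C_0)(3L)^\alpha$, where $C_0$ is the constant in (1). For $x\in Y$ and $t>0$, define
$$A_{x,t}=\{\pi u:\ |u|\le3L,\ x+tu\in\mathcal X,\ P_x(x+tu)\le at^\alpha\}.$$
By the Tarski–Seidenberg theorem, these sets have the form in Lemma 3, with $\theta=(x,P_x,\pi,L,a)$ and a set $A$ that depends only on $d,k,\ell$. For $\ell\ge1$ we obtain $E,\eta,K_*$, and a pair $(e_x,\mathcal J_x)$ for each $x$.

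Call $x$ *full* if $A_{x,t}$ contains a ball of radius $\eta$ for some $t=t_x\in[h/(3L),Ls]$. For $\ell=0$ every point is full: take $\eta=1$, $t_x=s$ and $u=0$.

**Case 1: at least half of the points of $Y$ are full.**

We first record a counting bound:
$$\#\big(Y\cap B(z,40L\rho)\big)\le C(\rho/h)^\ell\qquad\text{for all }z\text{ and all }\rho\in[h/(3L),Ls].\tag{5}$$
To see this, cover the ball by boundedly many cubes of side $\rho/L\le s$. By (4), $\pi$ maps the points of $Y$ in one such cube injectively onto an $(h/L)$-separated set of diameter at most $\rho$.

Put $B_x=B(x,10Lt_x)$ for full $x$. By Vitali's covering lemma, there is a set $Y_0$ of full points such that the balls $B_x$, $x\in Y_0$, are disjoint and their triples $3B_x$ cover all full points.

By (1), Lemma 4 applies at each $x\in Y_0$, with $3L$ and $2a$ in place of $L$ and $a$. It gives $\Delta_x$ supported in $B_x$ and $W_x\subseteq B(x,6Lt_x)$. Set
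$$g=f+\sum_{x\in Y_0}\Delta_x.$$
The supports are disjoint, so $\|g-f\|_\alpha\le2\max_x\|\Delta_x\|_\alpha\le C$ and $\|g-f\|_\infty\le Cs^\alpha$. Moreover $g\ge0$, and $g=0$ on every $W_x$. In particular, $\operatorname{argmin}g$ contains an $\ell$-manifold.

Let $(U_i)$ cover $\operatorname{argmin}g$ by nonempty sets of diameters $\rho_i\le s$, and pick $z_i\in U_i$. The points $x\in Y_0$ are of two kinds.

- *$W_x$ meets some $U_i$ with $\rho_i\ge t_x$.* Then $3B_x\subseteq B(z_i,40L\rho_i)$. By (5), the balls $3B_x$ of this kind together contain at most $C\sum_i(\rho_i/h)^\ell$ points of $Y$.
- *Every $U_i$ that meets $W_x$ has $\rho_i<t_x$.* These sets lie in $B_x$, so none of them is shared by two points of this kind. Their images under $\pi$ cover a cube of side $t_x/C$. Comparing volumes gives $t_x^\ell\le C\sum_{U_i\cap W_x\ne\emptyset}\rho_i^\ell$. By (5) with $\rho=t_x$, the balls $3B_x$ of this kind also contain at most $C\sum_i(\rho_i/h)^\ell$ points of $Y$ in total.

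Hence $\#Z/(2L)\le Ch^{-\ell}\sum_i\rho_i^\ell$. Taking the infimum over covers gives the conclusion.

**Case 2: more than half of the points of $Y$ are not full.**

Here $\ell\ge1$. Choose a set $Y'$ of at least $\#Y/(2\#E)$ points that are not full and share the same $e_x=e$. Define $\sigma:\mathbb R^\ell\to\mathbb R^{\ell-1}$ and $\xi:\mathbb R^d\to\mathbb R$ by
$$\sigma(w)=\big(w_i-w_\ell e_i/e_\ell\big)_{i<\ell},\qquad\xi(x)=(\pi x)_\ell/e_\ell.$$
The map $\sigma$ has norm at most $3$.

For distinct $x,y\in Y'$ with $|x-y|\le s$, put $w=\pi(y-x)$ and $t=|\xi(y)-\xi(x)|$. Then $w\neq0$ by (4). For one choice of sign we have $|w\mp te|=|\sigma w|$, and so
$$t\le|w|\le2t+|\sigma w|.\tag{6}$$
Call the pair *steep* if $|\sigma w|\le\eta t$.

We claim that a steep pair satisfies $\lfloor\log_2t\rfloor\in\mathcal J_x\cap\mathcal J_y$. By (4) and (6), we have $h\le|y-x|\le3Lt$ and $t\le Ls$. By (1),
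$$P_x(y)\le f(y)+C_0|y-x|^\alpha\le h^\alpha+C_0(3Lt)^\alpha\le at^\alpha.$$
Taking $u=(y-x)/t$ shows that $w/t$ lies in $A_{x,t}$. It also lies in one of the balls $B(\pm e,\eta)$. That ball is not contained in $A_{x,t}$, because $x$ is not full. Lemma 3 now gives $\lfloor\log_2t\rfloor\in\mathcal J_x$. Exchanging $x$ and $y$ proves the claim.

We remove all steep pairs by random selection. Let $(\omega_j)_{j\in\mathbb Z}$ be independent and uniform on $\{0,1,2\}$. Keep $x\in Y'$ if
$$\lfloor2^{-j}\xi(x)\rfloor\equiv\omega_j\pmod3\qquad\text{for all }j\in\mathcal J_x.$$
Each point is kept with probability at least $3^{-K_*}$. Some outcome therefore keeps a set $Y''$ with $\#Y''\ge3^{-K_*}\#Y'$.

For a steep pair with $2^j\le t<2^{j+1}$, the integers $\lfloor2^{-j}\xi(x)\rfloor$ and $\lfloor2^{-j}\xi(y)\rfloor$ differ by $1$ or $2$. By the claim, $x$ and $y$ cannot both be kept. Thus all distinct $x,y\in Y''$ with $|x-y|\le s$ satisfy $|\sigma w|>\eta t$. By (4) and (6),
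$$|x-y|\le L(1+2/\eta)\,|\sigma\pi(x-y)|.$$
So $(Y'',\sigma\pi)$ is an $(\ell-1)$-chart whose constant depends only on $L,d,\alpha$. ∎

#### 5.2.1 Proof of Lemma 3

This is a Newton polygon argument. Membership in $A$ is determined by the signs of finitely many polynomials $p_i$. For fixed $\theta$, expand
$$p_i(\theta,t,t^\alpha,w)=\sum_{\gamma\in\Gamma}t^\gamma p_{i\gamma}(w).$$
The finite set $\Gamma\subset\mathbb R$ does not depend on $\theta$, and neither does a bound on the degrees of the $p_{i\gamma}$.

Let $\|p\|$ be the maximum of $|p|$ on $[-3,3]^\ell$. Let $G(w)$ be the product of $p_{i\gamma}(w)p_{i\gamma}(-w)/\|p_{i\gamma}\|^2$ over the nonzero $p_{i\gamma}$. It is a nonzero polynomial of bounded degree. Take for $E$ a product grid in $[1,2]^\ell$ with more points on each axis than this degree bound. Then $\max_E|G|>0$. The normalized factors range over compact spheres, so $\max_E|G|\ge c_1$ for a constant $c_1\in(0,1]$ independent of $\theta$.

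Choose $e\in E$ with $|G(e)|\ge c_1$. Each normalized factor has modulus at most $1$, so $|p_{i\gamma}(\pm e)|\ge c_1\|p_{i\gamma}\|$ for all $i,\gamma$. By equivalence of norms, there is a uniform $\eta\in(0,1]$ such that
$$|p_{i\gamma}|\ge\tfrac12c_1\|p_{i\gamma}\|\quad\text{on }B(\pm e,\eta).$$

Put $T=4\#\Gamma/c_1$. Call $t$ *critical* if, for some $i$ and some $\gamma\ne\gamma'$, the numbers $t^\gamma\|p_{i\gamma}\|$ and $t^{\gamma'}\|p_{i\gamma'}\|$ are nonzero and have ratio in $[1/T,T]$. Each triple $(i,\gamma,\gamma')$ confines $\log_2t$ to an interval of length $2\log_2T/|\gamma-\gamma'|$. Hence $\mathcal J=\{\lfloor\log_2t\rfloor:t\text{ critical}\}$ has bounded cardinality.

Suppose $t$ is not critical, and fix $i$. Either all the $p_{i\gamma}$ vanish identically, or one term of the expansion exceeds the sum of the others in modulus throughout $B(\pm e,\eta)$. In both cases $p_i$ has constant sign on each ball. So membership in $A_{\theta,t}$ is constant on each ball. ∎

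#### 5.2.2 Proof of Lemma 4

On the box $\Omega=\{u:|u|\le3L,\ x+tu\in\mathcal X\}$, put
$$F(u)=t^{-\alpha}\big(f(x+tu)-f^*\big),\qquad P(u)=t^{-\alpha}\big(P_x(x+tu)-f^*\big).$$
The coefficients of $P$ may be arbitrarily large. However, $F\ge0$, and by (1) the Hölder norm of $F-P$ on $\Omega$ is bounded. Choose a constant $T\ge1$ with $|F-P|+a+d\le T$ on $\Omega$, and an integer $q$ with $4^q>2T$. Define
$$\tilde P(u)=P(u)+\sum_i(u_i/L)^{2q}.$$
Then $\tilde P\ge-T$ on $\Omega$, and $\tilde P>T$ where $|u|\ge2L$.

For $w$ in the ball given by the hypothesis, let
$$\phi(w)=\min\{\tilde P(u):u\in\Omega,\ \pi u=w\}.$$
The hypothesis supplies a feasible $u$ with $\tilde P(u)\le T$. Hence $|\phi|\le T$, and the minimum is attained only in $B(0,2L)$.

The function $\phi$ is semialgebraic of bounded complexity, whatever the coefficients of $P$ are. By Lemma 8 there is an open cube $Q$, of side at least $1/C$, on which $\phi$ is $C^{k+1}$ with bounded derivatives up to that order. Take a smooth cutoff $0\le\chi\le1$, compactly supported in $Q$ and equal to $1$ on the concentric cube $Q'$ of half the side. Set
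$$\psi=\chi\cdot(\phi+T)-T.$$
This function has bounded $C^{k+1}$ norm on $\mathbb R^\ell$. It equals $\phi$ on $Q'$, is at most $\phi$ on $Q$, and equals $-T$ elsewhere. Consequently $H=\tilde P-\psi\circ\pi$ is nonnegative on $\Omega$ and vanishes on
$$W'=\{u\in\Omega:\ \pi u\in Q',\ \tilde P(u)=\phi(\pi u)\}\subseteq B(0,2L).$$
The semialgebraic set $W'$ projects onto $Q'$, so it contains an $\ell$-manifold.

Finally, take a smooth $0\le\chi_0\le1$, equal to $1$ on $B(0,2L)$ and supported in the interior of $B(0,3L)$. Put
$$\Delta(x+tu)=t^\alpha\chi_0(u)\,(H-F)(u),\qquad W=x+tW'.$$
The function $H-F=(P-F)+\sum_i(u_i/L)^{2q}-\psi\circ\pi$ has bounded Hölder norm, which gives item 1. Item 2 holds because $\chi_0H+(1-\chi_0)F$ is nonnegative and vanishes on $W'$. Item 3 follows from $\pi(W')=Q'$. ∎

### 5.3 Proofs of Theorems 1 and 2

We use three more lemmas. The first is the usual bump argument, as in [20]. The other two are proved in Appendix B. Fix $c_0\in(0,1]$ such that $\|c_0h^\alpha\zeta(\cdot/h)\|_\alpha\le1$ on $\mathbb R^d$ for all $h\le1$.

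**Lemma 5.** *Let $h\le s$ and $\varepsilon=c_0Mh^\alpha/2$. Suppose some $g\in\mathcal F(r,M)$ has $N\ge2$ minimizers that are $h$-separated. Then an $\varepsilon$-accurate algorithm on $\mathcal F(2r,2M)$ needs $n\ge N/(16\varepsilon^2)$. If its queries are independent and uniform, it needs $n\ge h^{-d}/(16\varepsilon^2)$.*

*Proof.* Call the minimizers $z_i$. Put $g_i=g-2\varepsilon\zeta((\cdot-z_i)/h)$, which lies in $\mathcal F(2r,2M)$. The sets $U_i=\{|x-z_i|<h/2\}$ are disjoint, and error at most $\varepsilon$ under $g_i$ requires $\hat x_n\in U_i$.

Let $\nu_i$ be the expected number of queries in $U_i$ under $g$. By the chain rule, the Kullback–Leibler divergence from the law of the transcript under $g$ to its law under $g_i$ is at most $2\varepsilon^2\nu_i$. Pinsker's and Jensen's inequalities give
$$\frac34\le\frac1N\sum_i\Pr_{g_i}[\hat x_n\in U_i]\le\frac1N+\varepsilon\Big(\frac1N\sum_i\nu_i\Big)^{1/2}.$$
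Now use $\sum_i\nu_i\le n$, or $\nu_i\le nh^d$ for uniform queries. ∎

**Lemma 6.** *Let $f_0$ be pinned or regular, and put $\kappa=1$ or $\kappa=2$ respectively. For every $M$ there are $r_0,c>0$ such that each $f\in\mathcal F(r_0,M)$ has a minimizer $x_f$ with $f(x)-f^*\ge c|x-x_f|^\kappa$ on $\mathcal X$. In particular, $m=0$.*

**Lemma 7.** *If $f_0$ is degenerate, there is a sequence $g_i\rightsquigarrow f_0$ in which every $g_i$ has at least two minimizers.*

#### 5.3.1 Proof of Theorem 2

*Upper bound.* Let $f\in\mathcal F(r,M)$ and $h\le s$. Apply Theorem 3 with $2bM$ in place of $M$. The resulting $g$ lies in $\mathcal F(\Lambda r,\Lambda M)$ for some $\Lambda=\Lambda(d,\alpha)$, and this dilation leaves $s$ unchanged. Therefore
$$\#Z\le C\,\Pi_{\Lambda r,\Lambda M}(h)\quad\text{for every $h$-separated }Z\subseteq L_f(2bMh^\alpha).\tag{7}$$
A set that meets $N$ cubes of level $j$ has a $2^{-j}$-separated subset of size at least $2^{-d}N$. So (3) holds with $K_j=\lceil C\,\Pi_{\Lambda r,\Lambda M}(2^{-j})\rceil$ whenever $2^{-j}\le s$.

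Let $j_0$ be the first such level. Let $\mathcal C_{j_0}$ consist of the cubes that meet $L_{f_0}(2r)$, a set that contains every minimizer of $f$. Applying (7) to $f_0$ with $h=s$ gives $\#\mathcal C_{j_0}\le K_{j_0}$, after enlarging $C$.

Take the least $J$ with $3bM2^{-J\alpha}\le\varepsilon$. Then $J\ge j_0$ and $2^J\asymp\varepsilon^{-1/\alpha}$. Since $V_0\ge1$, rounding in $K_J$ costs only a constant factor, and Lemma 2 gives the bound.

*Lower bound.* Define $h$ by $\varepsilon=c_0Mh^\alpha/2$. If $c$ is small, then $2h\le s$. Suppose a maximal $h$-separated subset of $\operatorname{argmin}g$ has $N$ points. Then $\mathcal H_s^\ell(\operatorname{argmin}g)\le N(2h)^\ell$ for every $\ell$. Choosing $g\in\mathcal F(r,M)$ to maximize $N$ gives $N\ge\Pi_{r,M}(2h)/(d+1)$. By Lemma 5, $n^*(\varepsilon;2r,2M)\ge(N-1)/(16\varepsilon^2)$, a bound that is trivial when $N=1$. ∎

#### 5.3.2 Proof of Theorem 1

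*Upper bounds.* Fix $M$. By Definition 1, if $r$ is small, no function in $\mathcal F(\Lambda r,\Lambda M)$ has an $(m+1)$-manifold of minimizers. The integer $\ell$ produced by Theorem 3 in the derivation of (7) is then at most $m$. Hence
$$\#Z\le Ch^{-\ell}\mathcal H^\ell_s(\mathcal X)\le C'h^{-m},$$
with $C'$ independent of $f$ and $h$. Only finitely many levels have $2^{-j}>s$. So there is an integer $A$ for which (3) holds with $K_j=A2^{jm}$, for all $j\ge0$ and all $f\in\mathcal F(r,M)$.

Let $i$ be the index of $(m,A)$ in Section 4.3; it does not depend on $n$. By Lemma 2, $\mathfrak L(z_i;f)\le Cn^{-\alpha/(2\alpha+m)}$ with probability at least $31/32$. Except with probability $\sum_{j\ge1}2e^{-8j}<1/32$, we have $|\bar y_j-f(z_j)|\le4\sqrt{j/n_j}$ for all $j$. In that case $f(z)\le f(z_i)+8\sqrt{i/n_i}$. With probability at least $31/32$ the last fit satisfies Lemma 1, and then $f(\hat x_n)\le f(z)+2bMh^\alpha$.

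On these three events, both $z$ and $\hat x_n$ have error $O(n^{-\alpha/(2\alpha+m)})$. This settles the degenerate case.

If $f_0$ is pinned or regular, Lemma 6 gives $|z-x_f|\le Cn^{-1/(2\kappa)}$. This is $o(h)$ because $\alpha>\kappa$, so $x_f\in Q$ for large $n$. Since $\hat f_Q(\hat x_n)\le\hat f_Q(x_f)$, Lemmas 1 and 6 yield
$$c|\hat x_n-x_f|^\kappa\le f(\hat x_n)-f^*\le bMh^{\alpha-1}|\hat x_n-x_f|.$$
For $\kappa=1$ this forces $\hat x_n=x_f$ when $n$ is large. For $\kappa=2$ it gives error $O(h^{2\alpha-2})=O(n^{-(\alpha-1)/\alpha})$.

*Lower bound for degenerate $f_0$.* Take the sequence $g_i$ from Definition 1 if $m\ge1$, and from Lemma 7 if $m=0$. Put $M_0=2\max(1,\|f_0\|_\alpha,\sup_i\|g_i\|_\alpha)$. For $M\ge M_0$ and any $r$, some $g_i$ lies in $\mathcal F(r/2,M/2)$. For all small $h$, this function has at least $\max(2,ch^{-m})$ minimizers that are $h$-separated. Lemma 5 gives $n\gtrsim\varepsilon^{-2-m/\alpha}$, as required. Its second part gives the lower bound in Remark 1.

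*Lower bound for regular $f_0$.* We use a two-point argument as in [17]. Take $M_0=2\max(1,\|f_0\|_\alpha)$. Let $v$ be a signed coordinate vector, with index in $I$, that points from $x^*$ into $\mathcal X$. Put $h=n^{-1/(2\alpha)}$ and $\tau=h^{\alpha-1}=o(h)$, and define
$$f_1(x)=f_0(x)-c\,\tau\,\langle v,x-x^*\rangle\,\zeta\big((x-x^*)/h\big).$$
For small $c$ and large $n$, we have $f_1\in\mathcal F(r,M)$. The divergence between the two transcript laws is at most $c^2/2$, so their total variation distance is at most $1/4$.

Since $f_0(x^*+\lambda v)\le f_0^*+C\lambda^2$, taking $\lambda$ to be a small multiple of $\tau$ gives $f_1^*\le f_0^*-c'\tau^2$. If $\mathfrak L(x;f_0)\le\delta\tau^2$, then $|x-x^*|\le C\sqrt\delta\,\tau$ by Lemma 6, and so $f_1(x)\ge f_0^*-C\sqrt\delta\,\tau^2$. For small $\delta$, no point has error at most $\delta\tau^2$ for both functions. An algorithm with this accuracy would force total variation at least $1/2$. Hence $R_n\ge\delta\tau^2=\delta n^{-(\alpha-1)/\alpha}$. ∎

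## 6 Conclusion

Over small fixed neighborhoods, noisy optimization of Hölder functions has at most $d+3$ rates. The rate is selected by the valleys into which the reference function can be deformed.

Two questions remain open. Like the lower bound of [20], Theorem 1 requires $M$ to be large enough, and we do not know whether fractional exponents can occur when $M$ is close to $\|f_0\|_\alpha$. We also have no general formula for $m$ when $\alpha>4$. Even for $\sum_ix_i^4$, we have located the smoothness at which $m$ vanishes only between $2^{d+1}$ and $3^d+1$.

## Appendix A. Some Standard Tools

A semialgebraic set has *complexity at most $D$* if it is described by the signs of at most $D$ polynomials of degree at most $D$. The complexity of a function is that of its graph. We use the following facts from [3, 19].

- A set defined by a first-order formula of bounded size, from sets of bounded complexity, is semialgebraic of bounded complexity. The bound does not depend on the coefficients.
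- A semialgebraic function on an open set is $C^1$ outside a relatively closed set with empty interior.
- Linear maps do not increase the dimension of a semialgebraic set. A semialgebraic set of dimension at least $\ell$ contains an $\ell$-manifold.

The next lemma is a weak form of the regularity results behind the Yomdin–Gromov parametrization. We include a proof.

**Lemma 8.** *Let $\phi$ be semialgebraic of complexity at most $D$ on a cube of side $\rho$ in $\mathbb R^\ell$, with $|\phi|\le T$. For each $j$ there is an open subcube of side $\rho'>0$ on which $\phi$ is $C^j$, with all derivatives up to order $j$ bounded by $T'$. Here $\rho'$ and $T'$ depend only on $D,\ell,\rho,T,j$.*

*Proof.* A nonzero polynomial of bounded degree has no zero on some subcube of fixed relative size: take a subcube at a point where its modulus is largest, and use equivalence of norms. Now take boundedly many sets of bounded complexity, and apply this to the product of their nonzero defining polynomials. We obtain a subcube of side $c\rho$ that is contained in or disjoint from each of the sets.

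Use this for the set where $\phi$ is not locally $C^1$ and for the sets $\{\pm\partial_i\phi>\lambda\}$. The constant $c$ does not depend on $\lambda$, so we may take $\lambda=3T/(c\rho)$. The subcube is not contained in the first set, which has empty interior. By the mean value theorem, it is not contained in any of the others. So $\phi$ is $C^1$ on it, with $|\partial_i\phi|\le\lambda$. Repeat the argument on nested subcubes for each partial derivative in turn. ∎

**Lemma 9 (median elimination [5]).** *Given $K$ points and $0<\epsilon\le1$, there is a procedure that uses at most $CK\epsilon^{-2}$ queries and, with probability at least $63/64$, returns a point whose value is within $\epsilon$ of the least of the $K$ values. The constant $C$ is absolute.*

The result is stated in [5] for bounded rewards. Its proof uses only the Hoeffding tail bound, which Gaussian averages also satisfy.

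## Appendix B. Additional Proofs

**Proof of Lemma 6.** We begin with an observation that holds whenever $\alpha>1$ and $f_0$ has a unique minimizer $x^*$. Let
$$S=\{x\in\mathcal X:x_i=x_i^*\text{ for }i\notin I\},$$
and let $x'$ denote the projection of $x$ onto this face. For $i\notin I$, we have $x_i^*\in\{0,1\}$, and the inward derivative of $f_0$ is positive. By $C^1$ convergence, there are a small box $U=B(x^*,\rho)\cap\mathcal X$ and constants $c,r_0>0$ such that all $f\in\mathcal F(r_0,M)$ satisfy
$$f(x)-f(x')\ge c|x-x'|\ \text{ on }U,\qquad f-f^*\ge c\ \text{ outside }U.\tag{8}$$
In particular, every minimizer of $f$ lies in $S\cap U$.

In the pinned case $S=\{x^*\}$, and (8) is the claim. In the regular case, $C^2$ convergence allows us to choose $\rho$ and $r_0$ so that $f$ is uniformly strongly convex on $S\cap U$. Then $f(x')-f^*\ge c|x'-x_f|^2$ for $x\in U$. Adding (8) gives the claim. ∎

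**Proof of Lemma 7.** We may assume that $f_0$ has a unique minimizer $x^*$.

Suppose $\alpha\le2$. Then $f_0(x)-f_0^*\le C|x-x^*|^\alpha$ along some coordinate segment starting at $x^*$. Any coordinate works if $\alpha\le1$, and any coordinate in the nonempty set $I$ works otherwise. Lemma 4, with $\ell=1$ and $t\to0$, gives the sequence.

Suppose $\alpha>2$. There is a Euclidean unit vector $v$, parallel to $S$, with $v^\top\nabla^2f_0(x^*)v\le0$. For small $t$, choose $y\in S$ with $|y-x^*|\le t$ such that $S$ contains the ball $B_t$ of radius $t$ around $y$ in its affine hull. Then $v^\top\nabla^2f_0(y)v\le C_3t^{\min(\alpha-2,1)}$ for some $C_3>0$. Define $\rho$ by $\rho^{\alpha-2}=2C_3t^{\min(\alpha-2,1)}$, and note that $\rho^\alpha=o(t)$. The function
$$g=f_0+\rho^\alpha\zeta\big((\cdot-y)/\rho\big)$$
satisfies $v^\top\nabla^2g(y)v<0$.

Let $\bar g$ be the convex envelope of $g$ on $S$. On $B_t$ we have $f_0^*\le\bar g\le f_0^*+Ct^2+\rho^\alpha$. So $\bar g$ has a subgradient $\xi$ at $y$, parallel to $S$, with $|\xi|\le Ct+\rho^\alpha/t\to0$.

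By Carathéodory's theorem, $(y,\bar g(y))$ is a convex combination, with positive weights, of points $(y_j,g(y_j))$ with $y_j\in S$. The subgradient inequality forces every $y_j$ to minimize $g_t=g-\langle\xi,\cdot\rangle$ on $S$. The point $y$ is not such a minimizer, because the second derivative in direction $v$ is negative there. Hence at least two of the $y_j$ are distinct.

Finally, $g_t\rightsquigarrow f_0$ as $t\to0$. By (8), for small $t$ these points minimize $g_t$ on all of $\mathcal X$. ∎

**Proof of Example 1.** Multiply $f_0$ by a smooth cutoff at scale $\rho=cr^{1/p}$ that vanishes on $[0,\rho/2]^d$ and equals $1$ outside $[0,\rho]^d$. By homogeneity, this changes $f_0$ by $O(\rho^p)$ in sup norm and by $O(\rho^{p-\alpha})$ in Hölder norm. So $V_d(r/2,M/2)\gtrsim r^\beta$ for large $M$.

Conversely, all minimizers of functions in $\mathcal F(\Lambda r,\Lambda M)$ lie in $[0,(2\Lambda r)^{1/p}]^d$. Covering this cube by cubes of side $s\le r^{1/p}$ gives $V_\ell(\Lambda r,\Lambda M)\lesssim r^\beta s^{\ell-d}$. Since $\varepsilon^{1/\alpha}\lesssim s$, Theorem 2 gives both bounds. The subtracted $1$ is negligible because $r^\beta\varepsilon^{-d/\alpha}\ge(r/\varepsilon)^{d/\alpha}$. ∎

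**Proof of Proposition 1.** If $\alpha\le2$, the Taylor polynomial at an interior minimizer is constant. Lemma 4, with $\pi=\mathrm{Id}$ and $t\to0$, gives $m=d$.

If $2<\alpha\le4$, then $k\le3$. At a minimizer, the Taylor polynomial is constant along the kernel of the Hessian: when $k=3$, a nonzero cubic term there would contradict minimality. Apply Lemma 4 with $\pi$ the orthogonal projection onto this kernel, written in orthonormal coordinates.

For the upper bound, take $g_i\rightsquigarrow f_0$ with $m$-manifolds of minimizers. For large $i$ these are interior, so their tangent spaces lie in $\ker\nabla^2g_i$. Pass to the limit along a subsequence, using $C^2$ convergence. ∎

**Proof of Proposition 2.** Let $\mathfrak m$ denote the ideal of polynomials vanishing at the origin. For a polynomial $P$, put
$$\mu_k(P)=\dim\mathbb R[u]\big/\big(\mathfrak m^k+(\partial_1P,\dots,\partial_dP)\big).$$
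This is the codimension of the range of a matrix depending linearly on $P$, so it is upper semicontinuous in $P$.

Suppose $g$ is $C^k$ and has an $\ell$-manifold of minimizers through an interior point $z$. Parametrize the manifold as $z+\gamma(w)$, where $\gamma$ is a smooth immersion with $\gamma(0)=0$. Let $P$ be the Taylor polynomial of degree $k$ of $g(z+\cdot)$. Since $\nabla g$ vanishes on the manifold, $\partial_iP(\gamma(w))=o(|w|^{k-1})$.

Composition with $\gamma$ therefore defines an algebra homomorphism $\mathbb R[u]/\mathfrak m^k\to\mathbb R[w]/\mathfrak m^k$ that annihilates every $\partial_iP$. It is onto because $\gamma$ is an immersion. Comparing dimensions gives
$$\binom{k-1+\ell}{\ell}\le\mu_k(P).\tag{9}$$
Apply this along the sequence in Definition 1. The polynomials converge to the Taylor polynomial $P_0$ of $f_0$ at its minimizer, and $\mu_k(P_0)\le\mu$. If $m\ge1$, the resulting bound implies $k\le\mu$, that is, $\alpha\le\mu+1$. ∎

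**Proof of Proposition 3.** (i) Replacing the first term of $q_j$ by $(x_1^2+\dots+x_{j+1}^2-\delta)^2$ creates a $j$-sphere of minimizers. Hence $m\ge j$.

Suppose that $g_i\rightsquigarrow q_j$ and that each $g_i$ has a $(j+1)$-manifold of minimizers. On this manifold choose a point $z_i$ where the map $x\mapsto(x_1,\dots,x_j)$ attains its largest rank. By the constant rank theorem, the fiber through $z_i$ contains a smooth curve through $z_i$.

Restrict $g_i$ to the affine slice through $z_i$ on which these $j$ coordinates are fixed. The Taylor polynomials of the restrictions converge to $\sum_{l>j}x_l^4$, for which $\mu_k\le3^{d-j}$. Now (9) with $\ell=1$ gives $k\le3^{d-j}$, contradicting $\alpha>3^d+1$.

(ii) Put $a=\lfloor\log_2\alpha\rfloor$ and $\ell=\lfloor d/a\rfloor$. Form $\ell$ disjoint blocks of $a$ coordinates. In each block, replace $\sum_{i\le a}x_i^4$ by
$$\sum_{i<a}(x_i^2-\delta x_{i+1})^2+x_a^4.$$
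Chains of this kind are standard examples of large Łojasiewicz exponents [10]; compare the upper bound in [6]. The resulting functions $g_\delta$ are nonnegative, vanish at the origin, and satisfy $g_\delta\rightsquigarrow q_0$ as $\delta\to0$.

Let $w\in\mathbb R^\ell$ list the first coordinates of the blocks. Set $x_{i+1}=x_i^2/\delta$ within each block, and set the unused coordinates to zero. For $|w|\le\delta$, this point satisfies $|x|=|w|$ and $g_\delta(x)\le C_\delta|w|^{2^{a+1}}$.

Since $\alpha<2^{a+1}$, Lemma 4 applies at the origin for all sufficiently small $t$, with $\pi x=w$, $L=\eta=1$ and a Hölder bound independent of $\delta$. Letting $\delta\to0$, with $t=t(\delta)\to0$, gives $m\ge\ell$. ∎
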